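# Perron's Method by Gradient Descent: Frozen-Target Training Finds Viscosity Solutions of PIDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the frozen-target, single-jump training rule of the neural solver INEUS converges to the viscosity solution of a parabolic partial integro-differential equation (PIDE) when it is applied to a gated maxout network, with a penalty outside the core of each gate. The essential hypothesis is that the equation has a bounded continuous solution and obeys a comparison principle. It may be fully nonlinear, nonconvex and degenerate, with a nonlinear jump term of infinite activity. The theorem holds for finite networks, stochastic gradient steps and adaptive sampling, and it bounds the locally uniform error of every late iterate. No smoothness, monotone discretization or artificial viscosity is needed. In contrast, INEUS with any fixed smooth features diverges on some linear equation.

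## 1 Introduction

The value function of a control problem or game with jumps solves a fully nonlinear PIDE, in general only in the viscosity sense. Neural solvers, however, are usually trained on pointwise residuals, and these do not determine the viscosity solution. For example, $\partial_tu+|\partial_xu|=0$ with $u(T,\cdot)=0$ has viscosity solution $0$, yet $(T-t-|x|)_+$ also has zero residual almost everywhere. Trained networks do converge to wrong solutions of this kind [17].

Dupret, Gallon and Cheridito [9] proposed INEUS, which repeatedly regresses a network on a frozen target $u+\xi\mathcal A[u]$. Here $\mathcal A[u]$ is the residual, with its jump integral replaced by one sampled jump. Their analysis covers linear equations with classical solutions, finite activity and exact regressions. They leave open nonlinear equations, infinite activity, and the sampling, approximation and optimization errors. We treat all of these together for a variant of their method, without assuming a classical solution.

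**Convergence of neural solvers.** Cohen, Jiang and Sirignano [7] prove convergence of frozen-target training in the infinite-width limit, for $L^2$-monotone equations with $H^2$ solutions. Residual training converges for a class of semilinear uniformly elliptic equations [21]. Random networks have full error analyses for linear [12] and semilinear [20] PIDEs. For Hamilton–Jacobi–Bellman equations, Nakano [19] proves convergence of near-minimizers of the residual when the solution is classical.

**Neural solvers for viscosity solutions.** One approach replaces the equation by a monotone finite-difference scheme [6, 10, 24], so that the Barles–Souganidis theorem [4] applies. Others encode a representation formula in the architecture [8] or impose the viscosity inequalities through an adversary [11]. To our knowledge, no solver trained by gradient steps on pointwise residuals has been shown to converge for general degenerate nonconvex equations, even without jumps.

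**Contributions.** A frozen target, unlike a squared residual, sees the sign of the residual. We show that this suffices to select the viscosity solution.

- With a gated maxout network and a modified target, INEUS converges under the comparison principle alone (Theorem 3.4). The sampling distribution may change adaptively, provided it retains a uniform component.
- The choice of architecture matters. For every fixed smooth feature map there is a linear equation on which INEUS diverges. For random features, one equation defeats all large widths (Proposition 2.1).
- With several jumps per sample, the theorem extends to games with controlled jumps. For first-order Isaacs equations with Lévy jumps, the cost is polynomial in the inverse accuracy (Section 4).

The approximation step adapts Perron's method [15], with a Dini argument as in [5]. Maxima of basis functions come from max-plus methods [1] and maxout networks [13], and the search over second-order jets resembles the games of [18]. It is known from reinforcement learning that frozen targets can diverge [2, 22] and that sup-norm stable approximators can prevent this [14]. The new ingredients are a barrier and a potential that control the stochastic training dynamics, which need not preserve order. Proofs are in the Appendix.

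## 2 Maxout INEUS

Let $D\subseteq\mathbb R^d$ be open. Write $y=(t,x)$, $\Omega=(0,T]\times\mathbb R^d$ and $Q=(0,T)\times D$. To include $t=0$, start the time interval earlier. We consider

$$
\partial_tu+\mathcal F(y,u,\nabla_xu,\nabla_x^2u)+\int_E\mathcal J\big(y,e,u(y+\gamma(y,e))-u(y),\nabla_xu\big)\,\nu(de)=0\quad\text{in }Q,\tag{1}
$$

with terminal and exterior data $u=g$ on $\Omega\setminus Q$. Here $E=\mathbb R^l\setminus\{0\}$, the point $y+\gamma$ is $(t,x+\gamma)$, and

$$
\mathcal J(y,e,z,p_x)=\ell(y,z)-\lambda(y)\,\gamma(y,e)\cdot p_x\,\mathbf 1_{\{|e|<1\}}.
$$

For finite $\nu$, the compensator can be absorbed into $\mathcal F$, which gives the form used in [9]. We make the following structural assumptions.

**(A1)** $\mathcal F$ is continuous, nonincreasing in $u$ and nondecreasing in the Hessian.

**(A2)** $\int(1\wedge|e|^2)\,\nu(de)<\infty$. The functions $\ell$ and $\lambda$ are continuous, $\ell$ is nondecreasing in $z$, and $\gamma$ is Borel and continuous in $y$. On each compact subset of $Q$ there is $L\ge1$ such that $|\lambda|\le L$, $|\gamma(y,e)|\le L|e|$ for $|e|<1$, and $|\ell(y,z)-\lambda(y)z|\le Lz^2$ for $|z|\le1$.

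If only $\mathcal F-ku$ is nonincreasing in $u$ for some $k$, the substitution $u=e^{k(T-t)}\tilde u$ restores (A1).

For $\kappa>0$, $a\in\mathbb R$, $p=(p_t,p_x)\in\mathbb R^{d+1}$, a symmetric $(d+1)\times(d+1)$ matrix $P$ and a bounded Borel function $w$, set

$$
H_\kappa(y,a,p,P;w)=p_t+\mathcal F(y,a,p_x,P_{xx})+\int_{|e|\ge\kappa}\mathcal J\big(y,e,w(y+\gamma(y,e))-a,p_x\big)\,\nu(de).
$$

A bounded lower semicontinuous $w$ on $\Omega$ is a *viscosity supersolution* if

$$
\limsup_{\kappa\downarrow0}H_\kappa\big(y,w(y),\nabla\phi(y),\nabla^2\phi(y);w\big)\le0
$$

whenever $\phi\in C^2$ locally touches $w$ from below at $y\in Q$. Subsolutions are defined symmetrically. This is one of the standard equivalent formulations [3].

**(A3)** The problem has a bounded continuous viscosity solution $u$. Moreover, $u\le w$ for every supersolution $w$ with $w=g$ on $\Omega\setminus Q$.

The algorithm takes as input a number $M\ge\sup u$ and a bounded continuous function $A\le u$ with $A=g$ on $\Omega\setminus Q$. Any bounded continuous subsolution with the right data can serve as $A$ when comparison holds.

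We first show why an ordinary output layer cannot give a general guarantee.

**Proposition 2.1.** *Let $D=\mathbb R^d$ and $u_\theta=A+\theta\cdot\Phi$, where $A$ and the features $\Phi$ are in $C_b^2$. Suppose that $\partial_{x_1}\Phi\not\equiv0$ on an open set $O\subset Q$ contained in the support of the sampling measure $\mu$. Fix the number $N$ of gradient steps per target and a learning rate $0<\eta\le1/\sup|\Phi|^2$.*

*(i) There is $b\in C_c^\infty(Q)$ with the following property. For every bounded continuous $f$, the expected INEUS weights for*

$$
\partial_tu+\operatorname{Tr}\nabla_x^2u+b\,\partial_{x_1}u-u+f=0
$$

*diverge geometrically from all initial values outside a hyperplane. This holds for every $\xi>0$, every number of inner steps and every positive Polyak weight.*

*(ii) Let $N=1$ and $\Phi=m^{-1/2}(\phi_1,\dots,\phi_m)$, with i.i.d. features uniformly bounded in $C_b^2$ and $\mathbb P(\partial_{x_1}\phi_1\not\equiv0\text{ on }O)>0$. Then one $b$ works almost surely for all sufficiently large $m$.*

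The source $f$ can be chosen so that a given network solves the equation exactly. The obstruction is that the parameter gradient $\nabla_\theta u_\theta$ varies smoothly in space. In the following network it is an indicator function.

**Network.** Fix a compact set $Z\subset Q$, a compact neighborhood $Z^+\subset Q$ of $Z$, bounds $1\le R\le R'$ and radii $0<\rho<r\le1$. An *expert* is a $C^3$ function $q_i$ on a closed ball $B_i\subset Z^+$ of radius $r$ and center $z_i\in Z$. We require that $q_i(z_i)=0$ and that its first three derivatives are bounded by $R'$ in operator norm. Its *core* is the concentric closed ball of radius $\rho$. Given $m$ experts, define

$$
u_\theta(y)=\max\Big\{A(y),\ \max_{i:\,y\in B_i}\big(q_i(y)+\theta_i\big)\Big\}.\tag{2}
$$

Only the offsets $\theta\in\mathbb R^m$ are trained, and $u_\theta=g$ outside $Q$ by construction. Expert $i$ *wins* at $y$ if $u_\theta(y)>A(y)$ and $i$ is the smallest index attaining the maximum.

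We call the experts *dense* if, for all $z\in Z$, $|p|\le R$ and $\|P\|\le R$, some $i$ satisfies

$$
\max\big\{|z_i-z|,\ |\nabla q_i(z_i)-p|,\ \|\nabla^2q_i(z_i)-P\|\big\}\le h:=\rho^2/R'.\tag{3}
$$

Quadratics whose centers and coefficients range over an $h$-net are dense, with $R'=2R$. Sufficiently many i.i.d. smooth subnetworks are also dense, almost surely, if their centers and jets have all these triples in their support.

**Target.** Fix a jump cutoff $\kappa>0$ and a penalty $\Gamma>0$. Let $\nu_\kappa=\nu(|e|\ge\kappa)$, and draw one jump $e$ from $\nu$ restricted to $\{|e|\ge\kappa\}$ and normalized. If $i$ wins at a point $y$ of its core, set

$$
\hat{\mathcal R}_\theta(y,e)=\partial_tq_i+\mathcal F(y,u_\theta,\nabla_xq_i,\nabla_x^2q_i)+\nu_\kappa\,\mathcal J\big(y,e,u_\theta(y+\gamma(y,e))-u_\theta(y),\nabla_xq_i\big),
$$

omitting the last term if $\nu_\kappa=0$. This is the single-jump residual that automatic differentiation returns. If $i$ wins outside its core, set $\hat{\mathcal R}_\theta=-\Gamma$.

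Write $\mathcal R_\theta(y)$ for the mean of $\hat{\mathcal R}_\theta(y,e)$ over $e$. On the winner's core,

$$
\mathcal R_\theta(y)=H_\kappa\big(y,u_\theta(y),\nabla q_i(y),\nabla^2q_i(y);u_\theta\big).
$$

**Update.** Start from $\theta^{(0)}=(M,\dots,M)$. At step $k$, sample $(y_k,e_k)$ and take one gradient step on the squared distance to the frozen target $u_{\theta^{(k)}}+\xi\hat{\mathcal R}_{\theta^{(k)}}$. Then cap the offsets at $M$. After absorbing $\xi>0$ into the step size, the update is

$$
\theta_i^{(k+1)}=\min\big\{M,\ \theta_i^{(k)}+\eta_k\hat{\mathcal R}_{\theta^{(k)}}(y_k,e_k)\big\}\tag{4}
$$

for the winner $i$ at $y_k$. All other offsets stay fixed, and nothing changes if no expert wins. Increments may also be averaged over a mini-batch.

The conditional law $\mu_k$ of $y_k$ may depend on the past in any way, provided that

$$
\mu_k\ge\mu_*\,\mathrm{Leb}\quad\text{on }Z^+\tag{5}
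$$

for a constant $\mu_*>0$. This includes residual-adaptive sampling [23] with a uniform component of fixed weight. Jumps are drawn independently of the past and of $y_k$.

## 3 Convergence analysis

Throughout, (A1)–(A3) hold and $\sigma:=\rho^3$. We say that $r,\kappa,\rho$ are *successively small* if each is small enough in terms of the data, $Z,Z^+,R,R'$ and the parameters preceding it. These thresholds do not depend on the experts or on $\Gamma$.

### 3.1 Approximation by uniformly strict subsolutions

Let $\mathcal S$ consist of the bounded continuous functions $w\ge A$ on $\Omega$ for which there are a compact set $Z_w\subset Q$ and constants $R_w,s_w,\kappa_w,\delta_w>0$ with the following property. Every $y$ with $w(y)>A(y)$ lies in $Z_w$ and admits $(p,P)$ with $|p|,\|P\|\le R_w$ such that

$$
w(y')\ge w(y)+p\cdot(y'-y)+\tfrac12(y'-y)^\top P(y'-y)\quad\text{for }y'\in\Omega,\ |y'-y|\le s_w,\tag{6}
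$$

$$
H_\kappa(y,w(y),p,P;w)\ge\delta_w\quad\text{for all }\kappa\le\kappa_w.\tag{7}
$$

**Proposition 3.1.** *Every $w\in\mathcal S$ satisfies $w\le u$. For every compact $K\subset\Omega$ and $\varepsilon>0$, some $w\in\mathcal S$ satisfies $w\ge u-\varepsilon$ on $K$.*

### 3.2 A barrier and a potential

Each $w\in\mathcal S$ is supported by a family of experts that the mean update does not push below $w$.

**Proposition 3.2.** *Let $w\in\mathcal S$, $Z\supseteq Z_w$ and $R\ge R_w+1$. Let $r,\kappa,\rho$ be successively small and the experts dense. Then there are an index set $I$ and levels $\underline\theta_i\le M$, $i\in I$, such that the following hold whenever $\theta_j\ge\underline\theta_j-\sigma$ for all $j\in I$.*

*(i) $u_\theta\ge w-2\sigma$ on $\Omega$.*

*(ii) If $i\in I$ and $\theta_i\le\underline\theta_i$, then $\mathcal R_\theta\ge0$ wherever $i$ wins.*

The upper bound comes from the maximum principle. If the network exceeds $u$ most in the interior of a gate, the winning expert there is a test function for $u$ and is pushed down. The penalty handles maxima outside the cores. Let

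$$
\bar\Delta_i(\theta,\mu)=\int_{\{i\text{ wins}\}}\mathcal R_\theta\,d\mu
$$

be the mean increment of offset $i$, and put $V=M-\inf A+1$.

**Proposition 3.3.** *Let $\delta\in(0,1]$ and let $r,\kappa,\rho$ be successively small. There are a number $\Theta\ge\max(3,m)$, given by (14), and a smooth function $U:\mathbb R^m\to\mathbb R$ such that the following hold for every $\Gamma\ge\Theta^2$.*

*(i) $\nabla U$ is a probability vector, $v^\top\nabla^2U\,v\le2\sigma^{-1}\log\Theta\,\|v\|_\infty^2$, and $U(\theta^{(0)})\le V$.*

*(ii) $u_\theta\le u+\delta T+(U(\theta)+\sigma)_+$ on $\Omega$.*

*(iii) If all $\theta_i\le M$, then $|\hat{\mathcal R}_\theta|\le\Gamma$. If in addition $U(\theta)\ge2\sigma$ and $\mu$ satisfies (5), then $\nabla U(\theta)\cdot\bar\Delta(\theta,\mu)\le-\Theta^{-3}$.*

### 3.3 Convergence of the training algorithm

**Theorem 3.4.** *Assume (A1)–(A3). Fix a compact set $K\subset\Omega$ and $\varepsilon,\zeta\in(0,1)$. Let $Z$ and $R$ be large enough, let $r,\kappa,\rho$ be successively small, and let the experts be dense. Take $\Theta$ from (14) with $\delta=\varepsilon/(2+2T)$. Choose $\Gamma\ge\Theta^2$ and deterministic steps $\eta_k\ge0$ with*

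$$
\sum_k\eta_k^2\le\frac{\zeta\,\rho^6}{32\,\Gamma^2\log\Theta}.\tag{8}
$$

*Then, under any sampling rule satisfying (5), with probability at least $1-\zeta$,*

$$
\sup_K\big|u_{\theta^{(n)}}-u\big|\le\varepsilon\qquad\text{for all $n$ with }\ \sum_{k<n}\eta_k\ge V\Theta^3.
$$

Steps $\eta_k=\eta_0/(k+1)$ with small $\eta_0$ therefore give accuracy $\varepsilon$ from some iteration onward. Constant steps over a finite horizon reach it after a number of iterations polynomial in $\Theta,\Gamma,1/\rho$ and $1/\zeta$.

Uniqueness of the viscosity solution is not used. If it fails and the minimal supersolution is a continuous solution, the algorithm selects that one.

## 4 Examples

**Degenerate Isaacs PIDE.** Let $D=\mathbb R^d$, $\ell(y,z)=z$ and

$$
\mathcal F(y,a,p,X)=\inf_\beta\sup_\alpha\Big\{\tfrac12\operatorname{Tr}\big[\Sigma^{\alpha\beta}(\Sigma^{\alpha\beta})^\top X\big]+b^{\alpha\beta}\cdot p-c^{\alpha\beta}a+f^{\alpha\beta}\Big\},\qquad c^{\alpha\beta}\ge0.
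$$

Comparison holds under the usual boundedness and Lipschitz conditions [3, 16]. For terminal data $\varphi\in C_b^2$, one can take $A=\varphi-C(T-t)$ with $C$ large. Theorem 3.4 then applies with one jump per sample, for arbitrarily degenerate controlled diffusion and any Lévy measure.

**Controlled jumps.** If the players also control the jumps, the optimization lies outside the integral and one jump gives a biased residual.

**Corollary 4.1.** *Replace $H_\kappa$ by $\min_\beta\max_\alpha H_\kappa^{\alpha\beta}$ over finite sets, where each operator satisfies (A1)–(A2), and assume (A3). On the cores, let $\hat{\mathcal R}_\theta$ be the min-max of the corresponding residuals, each averaged over $J$ jumps. If $J$ is chosen large enough after $\kappa$, Theorem 3.4 holds.*

**First-order Isaacs PIDE.** Quantitative structure gives a quantitative cost, although the solution may have kinks and the Hamiltonian may be nonconvex.

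**Corollary 4.2.** *In addition to (A1)–(A3), let $D=\mathbb R^d$ and $\gamma(y,e)=e$, and let $\ell\in C^2(\mathbb R)$ be independent of $y$. Assume that $u$ and $A$ are Lipschitz and that $\int\min(|e|^\varsigma,|e|)\,\nu(de)<\infty$ for some $\varsigma\in[1,2)$. Suppose that $\mathcal F$ does not depend on the Hessian and*

$$
|\mathcal F(y,a,p)-\mathcal F(y',a',p')|\le L\big((1+|p|)|y-y'|+|a-a'|+|p-p'|\big).
$$

*With quadratic experts and uniform sampling, error $\varepsilon$ on $K$ is reached with probability $1-\zeta$ using at most $C\zeta^{-1}\varepsilon^{-C}$ experts and steps. The constant $C$ depends on the data, $d$ and $K$.*

## 5 Conclusions, limitations and future work

Frozen-target training can carry out Perron's method. With a gated maxout layer, the comparison principle for the equation yields convergence of the stochastic algorithm, with all three sources of error included.

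The algorithm differs from the implementation in [9]. It uses the network (2), the penalty, a cap on the offsets, a cutoff for small jumps and one plain gradient step per target. The hidden weights are not trained. We report no experiments.

The number of experts grows exponentially with the dimension. Some exponential growth is unavoidable in this generality, since solving $\partial_tu+|\nabla_xu|=0$ amounts to maximizing the terminal function over a ball. We give no accuracy rate for second-order equations. Finding such rates, and learning the experts so as to exploit low-dimensional structure, are natural next steps.

## References

[1] M. Akian, S. Gaubert, A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM J. Control Optim.* 47, 2008.

[2] L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.

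[3] G. Barles, C. Imbert. Second-order elliptic integro-differential equations: viscosity solutions' theory revisited. *Ann. Inst. H. Poincaré C* 25, 2008.

[4] G. Barles, P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4, 1991.

[5] E. Bayraktar, M. Sîrbu. Stochastic Perron's method for Hamilton–Jacobi–Bellman equations. *SIAM J. Control Optim.* 51, 2013.

[6] O. Bokanowski, C. Esteve-Yagüe, R. Tsai. Solving Hamilton–Jacobi equations by residual minimization of monotone finite-difference discretizations. arXiv:2601.21764.

[7] S. N. Cohen, D. Jiang, J. Sirignano. Neural Q-learning for solving PDEs. *JMLR* 24, 2023.

[8] J. Darbon, T. Meng. On some neural network architectures that can represent viscosity solutions of certain high dimensional Hamilton–Jacobi partial differential equations. *J. Comput. Phys.* 425, 2021.

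[9] J.-L. Dupret, D. Gallon, P. Cheridito. INEUS: Iterative neural solver for high-dimensional PIDEs. arXiv:2605.06281.

[10] C. Esteve-Yagüe, R. Tsai, A. Massucco. Finite-difference least square methods for solving Hamilton–Jacobi equations using neural networks. *J. Comput. Phys.*, 2025.

[11] A. E. Golpashin, G. Puthumanaillam, M. Ornik, B. A. Conway. Viscosity-informed generative actor-critic for high-dimensional stochastic optimal control. arXiv:2605.15668.

[12] L. Gonon. Random feature neural networks learn Black–Scholes type PDEs without curse of dimensionality. *JMLR* 24, 2023.

[13] I. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville, Y. Bengio. Maxout networks. *ICML*, 2013.

[14] G. J. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

[15] H. Ishii. Perron's method for Hamilton–Jacobi equations. *Duke Math. J.* 55, 1987.

[16] E. R. Jakobsen, K. H. Karlsen. A "maximum principle for semicontinuous functions" applicable to integro-partial differential equations. *NoDEA* 13, 2006.

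[17] R. Jimenez et al. Low residuals, wrong value: learning the viscosity solution of Hamilton–Jacobi–Isaacs equations with PINNs. arXiv:2610.27193.

[18] R. V. Kohn, S. Serfaty. A deterministic-control-based approach to fully nonlinear parabolic and elliptic equations. *Comm. Pure Appl. Math.* 63, 2010.

[19] Y. Nakano. Convergence of kernel and neural-network methods for Hamilton–Jacobi–Bellman equations on unbounded domains. arXiv:2610.09299.

[20] A. Neufeld, P. Schmocker, S. Wu. Full error analysis of the random deep splitting method for nonlinear parabolic PDEs and PIDEs. *Commun. Nonlinear Sci. Numer. Simul.* 143, 2025.

[21] J. Sirignano, K. Spiliopoulos, S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726.

[22] J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.

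[23] C. Wu, M. Zhu, Q. Tan, Y. Kartha, L. Lu. A comprehensive study of non-adaptive and residual-based adaptive sampling for physics-informed neural networks. *Comput. Methods Appl. Mech. Engrg.* 403, 2023.

[24] H. J. Yang, Y. Kim. Finite-difference neural policy iteration for high-dimensional degenerate Hamilton–Jacobi equations. arXiv:2611.28639.

## A Proof of theoretical results

### A.1 Properties of the truncated operator

Write $\omega(\kappa)=\int_{|e|<\kappa}|e|^2\,\nu(de)$, which tends to $0$ as $\kappa\downarrow0$.

**Lemma A.1.**

*(i) $H_\kappa$ is nonincreasing in $a$ and nondecreasing in $w$. For $c\ge0$,*

$$
H_\kappa(y,a+c,p,P;w+c)\le H_\kappa(y,a,p,P;w).
$$

*(ii) For bounded continuous $w$, the map $(y,a,p,P,c)\mapsto H_\kappa(y,a,p,P;w+c)$ is continuous. Its local modulus of continuity in $P$ is independent of $\kappa$ and $w$. If $w_j\to w$ boundedly and pointwise, then $H_\kappa(\cdot\,;w_j)\to H_\kappa(\cdot\,;w)$ pointwise.*

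*(iii) Let $y$ lie in a compact set on which (A2) holds with constant $L$. Let $R\ge1$ and $|p|\le R$, and suppose that*

$$
w(y')\ge w(y)+p\cdot(y'-y)-R|y'-y|^2\quad\text{for }y'\in\Omega,\ |y'-y|\le s.
$$

*If $0<\kappa'\le\kappa$ and $L\kappa\le\min\{s,1/(2R)\}$, then*

$$
H_{\kappa'}(y,w(y),p,P;w)\ge H_\kappa(y,w(y),p,P;w)-5R^2L^3\omega(\kappa).
$$

*The mirror statement holds for touching from above.*

*Proof.* Part (i) follows from the monotonicity of $\mathcal F$ and $\ell$. Part (ii) follows from dominated convergence and the fact that $P$ enters only through $\mathcal F$.

For (iii), take $|e|<\kappa$ and put $z=p_x\cdot\gamma-R|\gamma|^2$. Then $w(y+\gamma)-w(y)\ge z$ and $|z|\le2R|\gamma|\le1$. The integrand is therefore at least

$$
\ell(y,z)-\lambda\,\gamma\cdot p_x\ge-LR|\gamma|^2-Lz^2\ge-5R^2L^3|e|^2.
$$

Integrate over $\kappa'\le|e|<\kappa$. ∎

### A.2 Proof of Proposition 2.1

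Let $\mathcal L=\partial_t+\operatorname{Tr}\nabla_x^2+b\,\partial_{x_1}-1$, and define

$$
\mathsf G=\int\Phi\Phi^\top d\mu,\qquad \mathsf M=\int\Phi(\mathcal L\Phi)^\top d\mu,\qquad \mathsf P=\eta\sum_{j<N}(I-\eta\mathsf G)^j.
$$

The matrix $\mathsf P$ is positive definite and independent of $b$. We use the loss $\frac12(u_\theta-\text{target})^2$ with fresh samples.

The $N$ gradient steps on one frozen target act on the expected weights by an affine map with linear part $I+\xi\mathsf{PM}$. An epoch with $n$ inner steps and Polyak weight $\alpha$ thus has linear part $(1-\alpha)I+\alpha(I+\xi\mathsf{PM})^n$. If $\mathsf{PM}$ has an eigenvalue $z>0$, this matrix has the eigenvalue $1+\alpha((1+\xi z)^n-1)>1$. Pairing with a left eigenvector then gives the claimed divergence.

**Proof of (i).** Put $k(y,y')=\partial_{x_1}\Phi(y)^\top\mathsf P\,\Phi(y')$. For $y_1,y_2\in O$ and $s_1,s_2\in\mathbb R$, the nonzero eigenvalues of

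$$
\mathsf T=\mathsf P\sum_{j=1}^2s_j\,\Phi(y_j)\,\partial_{x_1}\Phi(y_j)^\top
$$

are those of $(k(y_i,y_j)s_j)_{i,j\le2}$, with the same algebraic multiplicities. We choose the points and signs so that $\mathsf T$ has a simple positive eigenvalue.

If $k(y_1,y_1)\ne0$ for some $y_1\in O$, take $s_1=\operatorname{sign}k(y_1,y_1)$ and $s_2=0$.

Otherwise $k$ vanishes on the diagonal. Choose $y_1\in O$ with $q:=\partial_{x_1}\Phi(y_1)^\top\mathsf P\,\partial_{x_1}\Phi(y_1)>0$, and obtain $y_2$ by shifting $x_1$ by a small $s\ne0$. Then

$$
k(y_1,y_2)=sq+o(s),\qquad k(y_2,y_1)=-sq+o(s).
$$

With $s_1=1$ and $s_2=-1$, the eigenvalues are $\pm\sqrt{-k(y_1,y_2)k(y_2,y_1)}$, which are real and nonzero.

Now take $b=S(s_1\chi_1+s_2\chi_2)$, where $\chi_j\ge0$ is a smooth bump at $y_j$ with $\int\chi_j\,d\mu=1$. For narrow bumps and large $S$, the matrix $\mathsf{PM}/S$ is arbitrarily close to $\mathsf T$. A simple positive eigenvalue persists under small real perturbations, which proves (i).

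**Proof of (ii).** Here $\mathsf P=\eta I$. Apply the same construction to the feature map $y\mapsto\phi_1(y)\in L^2(\mathbb P)$. It gives $b$ such that the compact operator $\mathsf M$ has a simple positive eigenvalue.

The nonzero eigenvalues of $\mathsf M$, with multiplicities, are those of the integral operator on $L^2(\mu)$ with kernel $\mathbb E[\mathcal L\phi_1(y)\,\phi_1(y')]$. At width $m$, the same holds with the empirical average of this kernel. By the law of large numbers, the kernels converge almost surely in Hilbert–Schmidt norm. The eigenvalue therefore persists for all large $m$. ∎

### A.3 Proof of Proposition 3.1

The class $\mathcal S$ contains $A$. It is closed under maxima: at each point, use the jet of the larger function and Lemma A.1(i).

**Upper bound.** Suppose that $w\in\mathcal S$ and $c=\sup(w-u)>0$. Since $w=A\le u$ outside $Z_w$, the supremum is attained at some $y\in Z_w$, and $w(y)>A(y)$. The quadratic in (6), lowered by $c$, touches $u$ from below at $y$. For $\kappa\le\kappa_w$, Lemma A.1(i) gives

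$$
\delta_w\le H_\kappa(y,u(y)+c,p,P;u+c)\le H_\kappa(y,u(y),p,P;u).
$$

This contradicts the supersolution property of $u$.

**The envelope.** The function $W=\sup_{w\in\mathcal S}w$ is lower semicontinuous and satisfies $A\le W\le u$. By the Lindelöf property and closure under maxima, there is a sequence $w_j\in\mathcal S$ with $w_j\uparrow W$. By compactness, a continuous function that is strictly below $W$ on a compact set is strictly below $w_j$ there for large $j$.

It therefore suffices to show that $W$ is a supersolution. Then $W=u$ by (A3), and we apply the preceding remark to $u-\varepsilon$ on $K$.

**Supersolution property.** Suppose that $\phi$ touches $W$ from below at $y_0\in Q$ and that

$$
\limsup_{\kappa\downarrow0}H_\kappa\big(y_0,\phi(y_0),\nabla\phi(y_0),\nabla^2\phi(y_0);W\big)>3\delta>0.
$$

Replace $\phi$ by its Taylor polynomial with a slightly smaller Hessian. We may then assume that $\phi$ is quadratic and that $\phi<W$ on $\bar B_s(y_0)\setminus\{y_0\}$, where $\bar B_s(y_0)\subset Q$.

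Choose $\kappa_0$ at which the displayed value of $H_{\kappa_0}$ exceeds $3\delta$. Take it so small that Lemma A.1(iii) applies to the jets of $\phi$ on $\bar B_s(y_0)$, with radius $s/2$ and error at most $\delta$. By Lemma A.1(ii), there are $j$, $s_1\in(0,s/2]$ and $c_1>0$ such that

$$
H_{\kappa_0}\big(y,\phi(y)+c,\nabla\phi(y),\nabla^2\phi;w_j\big)\ge2\delta\quad\text{for }|y-y_0|\le s_1,\ 0\le c\le c_1.
$$

Increasing $j$ preserves this inequality.

On the annulus $s_1\le|y-y_0|\le s$, the function $W-\phi$ has a positive minimum. Choose $c\in(0,c_1]$ below that minimum, and increase $j$ until $w_j>\phi+c$ on the annulus. Define $w=\max(w_j,\phi+c)$ on $\bar B_s(y_0)$ and $w=w_j$ elsewhere. This function is continuous.

At points where $w=w_j>A$, it inherits (6) and (7) from $w_j$. At points where $w>w_j$, we have $|y-y_0|<s_1$. There the jet of $\phi$ gives (6) with radius $s/2$, and Lemma A.1(i) and (iii) give (7) with margin $\delta$ for all $\kappa\le\kappa_0$.

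Hence $w\in\mathcal S$. But $w(y_0)\ge W(y_0)+c$, a contradiction. ∎

### A.4 Proof of Proposition 3.2

Put $\beta=R'r$. Choose $r$ so that $\beta\le1/3$ and $2r\le s_w$. Require also that changing the Hessian by at most $5\beta$ in norm changes $\mathcal F$ by at most $\delta_w/2$ on the relevant compact set. Take $\kappa\le\kappa_w$ and $\rho\le\beta/64$.

**Selection of experts.** For each $y_0$ with $w(y_0)>A(y_0)$, take $(p,P)$ from (6)–(7). Choose an expert $i$ satisfying (3) for the triple $(y_0,p,P-3\beta I)$. Let $I$ be the set of experts chosen, and define

$$
\underline\theta_i=\min_{B_i}(w-q_i)\le w(z_i)\le M.
$$

The bounds on the derivatives of $q_i$ give

$$
|\nabla q_i(y_0)-p|\le2\rho^2,\qquad P-5\beta I\preceq\nabla^2q_i\preceq P-\beta I\quad\text{on }B_i.
$$

By (6) and Taylor's formula, for $y\in B_i$,

$$
(w-q_i)(y)-(w-q_i)(y_0)\ge\tfrac\beta2|y-y_0|^2-2\rho^2|y-y_0|\ge\tfrac\beta4|y-y_0|^2-\sigma.
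$$

Outside the core we have $|y-y_0|\ge\rho/2$, so the quadratic term on the right is at least $4\sigma$. Consequently,

$$
q_i(y_0)+\underline\theta_i\ge w(y_0)-\sigma,\qquad q_i+\underline\theta_i\le w-3\sigma\ \text{ on $B_i$ outside the core}.\tag{9}
$$

**Proof of (i).** At points where $w>A$, use the first inequality in (9). Elsewhere $u_\theta\ge A=w$.

**Proof of (ii).** Let $\theta_i\le\underline\theta_i$. By (i) and the second inequality in (9), expert $i$ cannot win outside its core. If it wins at a point $y$ of its core, then $u_\theta(y)\le w(y)$. By (i) and Lemma A.1(i),

$$
\mathcal R_\theta(y)\ge H_\kappa\big(y,w(y),\nabla q_i(y),\nabla^2q_i(y);w-2\sigma\big).
$$

Let $y_0$ be a point for which $i$ was chosen. By (7) and the choice of $r$,

$$
H_\kappa\big(y_0,w(y_0),p,\nabla^2q_i(y);w\big)\ge\delta_w/2.
$$

We have $|y-y_0|\le2\rho$ and $|\nabla q_i(y)-p|\le2R'\rho$. For fixed $\kappa$, uniform continuity on compact sets (Lemma A.1(ii)) therefore gives, for small $\rho$,

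$$
\mathcal R_\theta(y)\ge\delta_w/4.\tag{10}
$$

This proves (ii). ∎

### A.5 Proof of Proposition 3.3

Take $R'r\le1/3$ and $\rho\le r/4$, and let $\bar u=u+\delta(T-t)$. Jumps preserve $t$, and $\mathcal F$ is nonincreasing in $u$. Hence $\limsup_{\kappa\downarrow0}H_\kappa\le-\delta$ whenever a test function touches $\bar u$ from below.

Define

$$
\bar\theta_i=\min_{B_i}(\bar u-q_i),\qquad c_i=\theta_i-\bar\theta_i,\qquad c=\max_ic_i.
$$

Since $A\le\bar u$, we have $u_\theta\le\bar u+c_+$. Call expert $i$ *interior* if its core contains a point $y_1$ with

$$
(\bar u-q_i)(y_1)\le\bar\theta_i+\sigma.
$$

This property does not depend on $\theta$.

**Step 1: interior experts with nearly maximal excess move down.** Let $c\ge0$, and let $i$ be interior with $c_i\ge c-\sigma$. We claim that, at every point $y$ of its core where it wins,

$$
\mathcal R_\theta(y)\le-2\delta/3.\tag{11}
$$

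Let $y_2$ minimize $\bar u-q_i+\rho|\cdot-y_1|^2$ over $B_i$. Then $\rho|y_2-y_1|^2\le\sigma$, so $|y_2-y_1|\le\rho$ and $|y_2-z_i|\le r/2$. Up to a constant, $\phi=q_i-\rho|\cdot-y_1|^2$ thus touches $\bar u$ from below at $y_2$, on a ball of radius $r/2$.

Apply Lemma A.1(iii) with derivative bound $R'+2$, and let $\kappa'\downarrow0$. For $\kappa$ small in terms of $r$, we obtain

$$
H_\kappa\big(y_2,\bar u(y_2),\nabla\phi(y_2),\nabla^2\phi(y_2);\bar u\big)\le-3\delta/4.\tag{12}
$$

At the winning point $y$,

$$
u_\theta(y)-c=q_i(y)+\bar\theta_i+c_i-c\ge\bar u(y_1)-2R'\rho-2\sigma.
$$

Since $u_\theta\le\bar u+c$, Lemma A.1(i) yields

$$
\mathcal R_\theta(y)\le H_\kappa\big(y,\ \bar u(y_1)-2R'\rho-2\sigma,\ \nabla q_i(y),\ \nabla^2q_i(y);\ \bar u\big).
$$

The points $y,y_1,y_2$ lie within $4\rho$ of one another. As $\rho\downarrow0$, the arguments on the right therefore approach those in (12), uniformly over all experts. Lemma A.1(ii) gives (11).

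**Step 2: near-maxima are sampled with probability bounded below.** Choose $s\in(0,r]$ so that, for every $i$, the function $\bar u-q_i$ varies by at most $\sigma/2$ between points of $B_i$ at distance at most $s$. This choice depends only on $\sigma$, $r$, $R'$ and the modulus of continuity of $\bar u$ on $Z^+$. Let $\mu_0$ be $\mu_*$ times the volume of a ball of radius $s/2$.

Suppose that $c\ge\sigma$. Choose $j$ with $c_j=c$, and let $y_*$ minimize $\bar u-q_j$ on $B_j$. The set $Y=B_j\cap\bar B_s(y_*)$ contains a ball of radius $s/2$, so $\mu(Y)\ge\mu_0$. On $Y$,

$$
u_\theta\ge\bar u+c-\sigma/2>A.
$$

Thus some expert $i$ wins at each $y\in Y$. Since $q_i+\bar\theta_i\le\bar u$ and $c_i\le c$, it satisfies

$$
c_i\ge c-\sigma/2,\qquad(\bar u-q_i)(y)\le\bar\theta_i+\sigma/2.\tag{13}
$$

In particular, either $y$ lies outside the core of $i$, or $i$ is interior and (11) applies.

**Step 3: the potential.** When all $\theta_i\le M$, the network is bounded independently of $m$. Hence $|\hat{\mathcal R}_\theta|\le G_0$ on the cores, for a constant $G_0\ge1$ depending only on the data, $Z^+$, $R'$ and $\kappa$. Set

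$$
\Theta=\max\Big\{3,\ m,\ \frac{4G_0}{\mu_0\delta}\Big\},\qquad\Lambda=\frac{2\log\Theta}{\sigma},\tag{14}
$$

so that $e^{\Lambda\sigma/2}=\Theta$. Let $\tilde c_i=c_i$ for interior experts and $\tilde c_i=c_i-\sigma$ for the others. Define

$$
U(\theta)=\Lambda^{-1}\log\sum_{i=1}^me^{\Lambda\tilde c_i}.
$$

Then $c-\sigma\le U\le c+\sigma/2$, which gives (ii). The derivative bounds in (i) are the usual ones for log-sum-exp. At $\theta^{(0)}$ we have $c\le M-\inf A+R'r$, so $U(\theta^{(0)})\le V$. Also $G_0\le\Theta\le\Gamma$, which gives the first assertion of (iii).

Now let $U(\theta)\ge2\sigma$, so that $c\ge\sigma$. With $i(y)$ denoting the winner at $y$,

$$
\nabla U\cdot\bar\Delta=\frac{\int_{\{u_\theta>A\}}e^{\Lambda\tilde c_{i(y)}}\,\mathcal R_\theta(y)\,\mu(dy)}{\sum_ie^{\Lambda\tilde c_i}}.
$$

Wherever $\mathcal R_\theta>0$, the point lies in the winner's core. By Step 1, that winner is not interior or has $c_i<c-\sigma$. In both cases $\tilde c_i\le c-\sigma$. The positive part of the numerator is therefore at most $G_0e^{\Lambda(c-\sigma)}$.

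On $Y$, use (13). At points of the winner's core, the integrand is at most $-\frac\delta2e^{\Lambda(c-\sigma/2)}$. At the other points it is at most $-\Gamma e^{\Lambda(c-3\sigma/2)}$. Since $\Gamma\ge\Theta^2$, both bounds are at most $-\frac\delta2\Theta e^{\Lambda(c-\sigma)}$.

The numerator is thus at most

$$
\big(G_0-\tfrac12\mu_0\delta\Theta\big)e^{\Lambda(c-\sigma)}\le-e^{\Lambda(c-\sigma)}.
$$

The denominator is at most $me^{\Lambda c}$. Hence $\nabla U\cdot\bar\Delta\le-1/(m\Theta^2)\le-\Theta^{-3}$. ∎

### A.6 Proof of Theorem 3.4

By Proposition 3.1, choose $w\in\mathcal S$ with $w\ge u-\varepsilon/2$ on $K$. Choose the parameters so that Propositions 3.2 and 3.3 both apply and $\sigma\le\varepsilon/8$.

Write the update as $\theta^{(k+1)}=\min(M,\theta^{(k)}+\eta_k\Delta_k)$, coordinatewise. For any batch size, $\|\Delta_k\|_1\le\Gamma$, and the conditional mean of $\Delta_k$ is $\bar\Delta_k=\bar\Delta(\theta^{(k)},\mu_k)$. Consider the martingales

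$$
X_n=\sum_{k<n}\eta_k(\Delta_k-\bar\Delta_k),\qquad X_n'=\sum_{k<n}\eta_k\,\nabla U(\theta^{(k)})\cdot(\Delta_k-\bar\Delta_k).
$$

Their second moments are at most $\Gamma^2\sum_k\eta_k^2$. By Doob's inequality and (8), with probability at least $1-\zeta$,

$$
\sup_n|X_n|\le\sigma/4\quad\text{and}\quad\sup_n|X_n'|\le\sigma/4.
$$

We work on this event. Condition (8) also gives $\eta_k\Gamma\le\sigma/4$ and $\frac\Lambda2\Gamma^2\sum_k\eta_k^2\le\sigma/32$.

**Lower bound.** We show by induction on $n$ that $\theta_i^{(n)}\ge\underline\theta_i-\sigma$ for all $i\in I$. This holds for $n=0$.

Suppose it holds before time $n$ and that $\theta_i^{(n)}<\underline\theta_i$. Let $k_0<n$ be the last time with $\theta_i^{(k_0)}\ge\underline\theta_i$. The cap is inactive for this coordinate in steps $k_0,\dots,n-1$. By Proposition 3.2(ii), $\bar\Delta_{k,i}\ge0$ for $k_0<k<n$. Therefore

$$
\theta_i^{(n)}\ge\underline\theta_i-\eta_{k_0}\Gamma+X_{n,i}-X_{k_0+1,i}\ge\underline\theta_i-\tfrac34\sigma.
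$$

This completes the induction. By Proposition 3.2(i), $u_{\theta^{(n)}}\ge w-2\sigma\ge u-\varepsilon$ on $K$ for all $n$.

**Upper bound.** Write $U_k=U(\theta^{(k)})$. The cap can only decrease $U$. If $U_k\ge2\sigma$ for $k_1\le k<n$, then Taylor's formula and Proposition 3.3 give

$$
U_n\le U_{k_1}-\Theta^{-3}\sum_{k=k_1}^{n-1}\eta_k+\frac\sigma2+\frac\sigma{32}.\tag{15}
$$

Let $\sum_{k<n}\eta_k\ge V\Theta^3$. If $U_k\ge2\sigma$ for all $k<n$, then (15) with $k_1=0$ gives $U_n\le\sigma$.

Otherwise, let $k_0<n$ be the last time with $U_{k_0}<2\sigma$. Then $U_{k_0+1}\le2\sigma+\sigma/4$, and (15) with $k_1=k_0+1$ gives $U_n\le3\sigma$.

In both cases, Proposition 3.3(ii) yields $u_{\theta^{(n)}}\le u+\delta T+4\sigma\le u+\varepsilon$ on $\Omega$. ∎

### A.7 Proof of Corollary 4.1

Sections A.3–A.6 use the operator only through Lemma A.1, the bound $G_0$, and the identity satisfied by $\bar u$ at the start of Section A.5. All three survive finite maxima and minima.

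If there are $N_c$ control pairs, the mean of the sampled min-max differs from $H_\kappa$ by at most $G_0\sqrt{N_c/J}$. Choose $J$ so that this is at most $\min(\delta_w/4,\delta/6)$. Then (10) and (11) still give $\mathcal R_\theta\ge0$ and $\mathcal R_\theta\le-\delta/2$, respectively. These are the only bounds used afterward. ∎

### A.8 Proof of Corollary 4.2

We construct a function $w\in\mathcal S$ whose constants are polynomial in $1/\varepsilon$.

**Construction.** Let $K\subset\{t\ge t_0\}$ with $t_0>0$, and put $B=\sup(u-A)$. Choose smooth cutoffs with values in $[0,B]$:

- $\chi_0(t)$ is nonincreasing, equals $B$ for $t\le t_0/2$, and vanishes for $t\ge t_0$;
- $\chi(x)$ vanishes for $|x|\le1$ and equals $B$ for $|x|\ge2$.

For a large constant $C_1$ and small $\beta>0$ with $C_1\beta\le1$, define

$$
\psi(y)=C_1\beta(1+T-t)+\chi_0(t)+\chi(\beta x),\qquad v=u-\psi,
$$

$$
v^\beta(y)=\sup_{y'\in\Omega}\Big[v(y')-\frac{|y-y'|^2}{2\beta}\Big],\qquad w=\max(A,v^\beta).
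$$

Below, $C$ denotes constants independent of $\beta$ and $C_1$. The functions $v$ and $w$ are $C$-Lipschitz. Moreover, $v\le v^\beta\le v+C\beta$, and the supremum may be restricted to $|y-y'|\le C\beta$. For small $\beta$ we have $w\ge u-C_1(1+T)\beta$ on $K$, so we take $\beta$ proportional to $\varepsilon$.

**Verification of (6).** If $w(y)>A(y)$, then $(u-A)(y)>\psi(y)-C\beta$. Also $u-A\le\min\{B,C(T-t)\}$. For large $C_1$, this confines $y$ to

$$
Z_w=[t_0/2,\,T-\beta]\times\{|x|\le2/\beta\},
$$

and it places a maximizer $y'$ inside $Q$. Condition (6) holds with $p=(y'-y)/\beta$, $P=-I/\beta$ and $s_w=1$. Note that $|p|\le C$.

**Verification of (7).** Up to a constant, $\psi+|y-\cdot|^2/(2\beta)$ touches $u$ from above at $y'$, with gradient $p'=p+\nabla\psi(y')$. Omitting the Hessian argument, the subsolution property and the mirror form of Lemma A.1(iii) give

$$
H_\kappa(y',u(y'),p';u)\ge-C\beta^{-2}\omega(\kappa)\quad\text{for }\kappa\le\beta/C.
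$$

We compare this with $H_\kappa(y,w(y),p;w)$ term by term.

For the time derivative, $p_t\ge p_t'+C_1\beta$. The local term loses at most $C\beta$, because $w(y)\le u(y')$, $|y-y'|\le C\beta$ and $|\nabla_x\psi|\le C\beta$.

For the jump term, write $D_ef=f(y'+e)-f(y')$. Then $w(y+e)-w(y)\ge D_eu-D_e\psi$. For $|e|<1$,

$$
|D_eu|\le C|e|,\qquad|D_e\psi|\le C\beta|e|,\qquad|D_e\psi-e\cdot\nabla_x\psi(y')|\le C\beta|e|^2.
$$

Since $\ell\in C^2$ and $\lambda=\ell'(0)$, the integrand $\mathcal J$ loses at most $C\beta|e|^2$. For $|e|\ge1$ it loses at most $C\beta|e|$. Altogether,

$$
H_\kappa(y,w(y),p;w)\ge(C_1-C)\beta-C\beta^{-2}\omega(\kappa).
$$

Since $\omega(\kappa)\le C\kappa^{2-\varsigma}$, condition (7) holds for large $C_1$, with $\delta_w=\beta$ and $\kappa_w$ a fixed power of $\beta$.

**Size of the parameters.** Take $Z=Z_w$ and $R'=2R$, with $R$ of order $1/\beta$. The conditions on $r$ and $\kappa$ in Sections A.4–A.5 then hold for fixed powers of $\beta$.

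We have $\nu_\kappa\le C\kappa^{-2}$, and $w$ and $\bar u$ are Lipschitz. Hence $G_0$ and the Lipschitz constants of $H_\kappa$ on the relevant sets are at most $CR'\kappa^{-2}$. The radii $\rho$ and $s$ can therefore also be taken to be fixed powers of $\beta$.

An $h$-net of experts and uniform sampling on $Z^+$ make $m$, $1/\mu_0$, $\Theta$ and $\Gamma=\Theta^2$ polynomial in $1/\beta$. Let $S_*$ be the right-hand side of (8). Take $n=\lceil V^2\Theta^6/S_*\rceil$ steps of size $V\Theta^3/n$, and apply Theorem 3.4. ∎
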